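# A Staircase in the Generalization Error of Minimum-norm Solutions for Random ReLU Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the error of the minimum-norm interpolant depends on the width $m=n^\beta$, for random ReLU features applied to a Fourier-encoded angle. The labels are clean and the target lies in the reproducing kernel Hilbert space. In even dimension $d\ge4$, interpolation becomes possible at $\beta=\frac{d+2}{d+1}$, the Monte Carlo rate is reached at $\beta=\frac54$, the optimal rate at $\beta=\frac75$, and the norm stops growing polynomially at $\beta=\frac32$. Between the first two thresholds, the error for an explicit target diverges. We find its exact exponent away from $d-2$ jump discontinuities.

## 1 Introduction

Suppose we observe $y_i=f^*(x_i)$ at i.i.d. inputs $x_1,\dots,x_n\in[-1,1]^d$. We fit these data with the random feature model
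$$
f_m(x;a)=\frac1m\sum_{j=1}^m a_j\varphi(x;w_j),
$$
where the $w_j$ are i.i.d. and $|\varphi|\le 1$. Among all exact fits we select
$$
\hat a=\operatorname{argmin}\{\|a\|:\ f_m(x_i;a)=y_i,\ i=1,\dots,n\}. \tag{1.1}
$$
Write $\hat f=f_m(\cdot;\hat a)$. The quantities of interest are the norm and the generalization error,
$$
M=\|\hat a\|/\sqrt m,\qquad R=\tfrac12\,\mathbb E_x(\hat f(x)-f^*(x))^2 .
$$
Let $k(x,x')=\mathbb E_w[\varphi(x;w)\varphi(x';w)]$, with reproducing kernel Hilbert space $\mathcal H_k$. Let $K$ be the kernel matrix and $K^m$ its empirical version built from $w_1,\dots,w_m$.

E, Ma and Wu [1] showed that $M\le2\|f^*\|_{\mathcal H_k}$ and $R=O(n^{-1/2})$ once $m\gtrsim n^2\ln n/\lambda_{\min}(K)^2$. Citing experiments on double descent, they argued that some over-parametrization is needed. We ask how much, and answer the question for their own ReLU features on a simple input distribution.

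**The model.** Fix $d=2q\ge4$. Let $t$ be uniform on $\mathbb T=\mathbb R/2\pi\mathbb Z$, and put
$$
x=\gamma(t)=(\cos t,\sin t,\dots,\cos qt,\sin qt),\qquad \tilde\gamma=(\gamma,1).
$$
This is a Fourier encoding of a scalar input, of the kind used in [2]. The features are
$$
\varphi(t;w)=\max(0,P_w(t)),\qquad P_w(t)=w\cdot\tilde\gamma(t),
$$
where $w$ has the uniform law $\pi_0$ on the $\ell_1$ unit sphere of $\mathbb R^{d+1}$, as in [1]. Here $\mathcal H_k$ is the Sobolev space $H^2(\mathbb T)$ (Remark 2.4). The closest two inputs are about $n^{-2}$ apart, so $\lambda_{\min}(K)\le n^{-4+o(1)}$. The condition in [1] therefore asks for $m\ge n^{10-o(1)}$.

**Earlier work.** In high dimensions, slightly superlinear width is known to be enough. This is proved under hypercontractivity assumptions in [3], and for Fourier features under a lower bound on the dimension in [4]. See also [5] for general convex penalties and [6] for precise polynomial asymptotics. If the features are replaced by Gaussian processes with the same covariance, as in [7], then $\mathbb EM^2=\frac{m}{m-n-1}y^TK^{-1}y$, which is bounded once $m\ge2n$.

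On the negative side, Holzmüller [8] proved a general lower bound that peaks at $m=n$, but it is proportional to the noise variance. Avron et al. [9] proved a width lower bound for spectral approximation of a regularized Gaussian kernel matrix. That bound does not concern the error of the interpolant. The width needed for $K^m$ to have full rank is studied in [10].

**Results.** Let $m=\lfloor n^\beta\rfloor$ with $\beta>1$, and let $J=\lfloor\beta/(\beta-1)\rfloor$. Define
$$
\mu(\beta)=\begin{cases}0,&J\le2,\\ J-2\beta,&3\le J\le5,\\ \dfrac{J(J-3)}{J-1}+\dfrac{J-(J-1)\beta}{2},&J\ge5,\end{cases}
\qquad \chi(\beta)=\max\{-4,\ 2\mu(\beta)-\beta-3\}.
$$
Call the values $\beta=\frac43,\frac54,\frac65,\dots$ *critical*. All our lower bounds use the single target
$$
f^\circ(t)=\sum_{k\ge1}k^{-1}100^{-2k}\cos(100^kt)\in H^2(\mathbb T).
$$
The following statements hold with probability tending to one.

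- If $\beta<\frac{d+2}{d+1}$, the model cannot interpolate $f^\circ$.
- If $\beta>\frac{d+2}{d+1}$, each fixed $f^*\in\mathcal H_k$ gives $M\le n^{\mu+o(1)}$ and $R\le n^{\chi+o(1)}$.
- If in addition $\beta$ is not critical, $f^\circ$ gives $M=n^{\mu+o(1)}$ and $R=n^{\chi+o(1)}$.

| Width exponent | Error exponent $\chi(\beta)$ |
|---|---|
| $\beta\ge 7/5$ | $-4$ |
| $4/3<\beta\le7/5$ | $3-5\beta$ |
| $5/4<\beta<4/3$ | $5-5\beta$ |
| $6/5<\beta<5/4$ | $7-5\beta$ |
| $\frac{J+1}{J}<\beta<\frac J{J-1}$, $\ 5\le J\le d+1$ | $\frac{(J-3)(3J-1)}{J-1}-J\beta$ |

Thus the Monte Carlo rate of [1] extends to every $\beta>5/4$ and no further. As $\beta$ decreases through $5/4$, the error jumps from about $n^{-5/4}$ to about $n^{3/4}$. For $5/4<\beta<3/2$ the solution generalizes although its norm diverges polynomially, so $K^m\succeq cK$ fails there. The rate $n^{-4}$ is the classical optimal rate for recovering $H^2$ functions from $n$ values.

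The mechanism is as follows. Between consecutive kinks of the features, $\hat f$ is a trigonometric polynomial, and $J$ is the largest number of inputs expected in one such cell. For splines, an overfull cell prevents interpolation [11]. Here a cell can hold up to $d+1$ inputs, but fitting them requires large coefficients. The finite width turns these coefficients into fluctuations between the other inputs, with mean square $M^2/(mn^3)$.

We use two standard tools.

**Theorem 1.1 (Matrix Chernoff and Bernstein inequalities [12]).** *Let $Y_j$ be independent $n\times n$ random matrices with $\|Y_j\|\le\tau$.*

*(a) If $Y_j\succeq0$ and $\sum\mathbb EY_j=I$, then $\mathbb P(\|\sum Y_j-I\|>\eta)\le2ne^{-\eta^2/(3\tau)}$ for $0<\eta<1$.*

*(b) If $\|\sum\mathbb EY_jY_j^T\|\le v$ and $\|\sum\mathbb EY_j^TY_j\|\le v$, then $\mathbb E\|\sum(Y_j-\mathbb EY_j)\|^2\lesssim v\ln(2n)+\tau^2\ln^2(2n)$.*

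**Theorem 1.2 (A case of the Kolmogorov–Rogozin inequality [13]).** *Let $X_1,\dots,X_N$ be i.i.d., with $\mathbb P(X_1=0)\ge\frac12$ and $\mathbb P(|X_1|\ge\lambda)\ge p$. For $T\ge\lambda>0$,*
$$
\sup_x\mathbb P\Big(\Big|\sum_j X_j-x\Big|\le T\Big)\lesssim \frac{T}{\lambda\sqrt{Np}} .
$$

**Notation.** Put $L=\ln n$. Constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $d$ and on fixed exponents. "With high probability" means with probability tending to one. We write $X\prec Y$ if, for every $\delta>0$, $X\le n^\delta Y$ with high probability. The symbol $\preceq$ denotes the semidefinite order. Divided differences are written $f[s_0,\dots,s_l]$. The orthogonal projection onto $\tilde\gamma(t)^\perp$ is $\Pi_t$.

The zero set of $P_w$ is $Z(w)$. A nonzero $P_w$ has at most $d$ zeros, counted with multiplicity, and almost surely they are simple. By compactness, this gives the following fact.

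**(H)** At any $l+1\le d+1$ points, possibly coinciding, in an arc of length at most one, any prescribed Newton divided differences are attained by some $P_w$ with $|w|$ at most a constant times their largest modulus.

## 2 The kernel matrix

Unless stated otherwise, assume $\beta>\frac{d+2}{d+1}$, so that $J\le d+1$. Fix $\varepsilon\in(0,1)$ so small that $3\varepsilon<\beta-1$ and $J(\beta-\varepsilon)>J+1$. Put
$$
\rho=n^\varepsilon/m,\qquad\eta=n^{-\varepsilon/3}.
$$
Label the sampled angles, or *nodes*, in cyclic order. The *gap* $I_i=(t_i,t_{i+1})$ has length $h_i$. It is *short* if $h_i<\rho$ and *long* otherwise. Let $\mathcal C$ be the union of the closed short gaps, and call its components *clusters*. A feature $w$ is *good* if $Z(w)\cap\mathcal C=\emptyset$ and *bad* otherwise.

Let $\mathcal G$ be the $\sigma$-field generated by the nodes and by the indices and values of the bad features. Given $\mathcal G$, the good features are i.i.d. with law $\pi_0(\cdot\mid\text{good})$. Put $\bar K=\mathbb E[K^m\mid\mathcal G]$. For $\alpha\in\mathbb R^n$ define
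$$
F_\alpha(w)=\sum_i\alpha_i\varphi(t_i;w),\qquad \|F\|_m^2=\frac1m\sum_jF(w_j)^2,\qquad \|F\|_g^2=\int_{\rm good}F^2\,d\pi_0 .
$$
When $K^m$ is invertible,
$$
\hat a_j=F_{\hat\alpha}(w_j),\qquad \hat\alpha=(K^m)^{-1}y,\qquad M^2=\|F_{\hat\alpha}\|_m^2=\hat\alpha\cdot y. \tag{2.1}
$$
The next theorem replaces the comparison of $K^m$ with $K$.

**Theorem 2.1.** *With high probability, $K^m$ is invertible, $(1-\eta)\bar K\preceq K^m\preceq(1+\eta)\bar K$, and $\|F_\alpha\|_g\lesssim\|F_\alpha\|_m$ for all $\alpha$.*

We begin with estimates of Kac–Rice type [14].

**Lemma 2.2.** *Let $w\sim\pi_0$.*

*(a) The expected number of zeros in a Borel set $S$ is $\lesssim|S|$. The expected number of these with $|P_w'|\le\theta$ is $\lesssim\theta|S|$. The expected number of pairs of distinct zeros in $S\times S'$ is $\lesssim|S||S'|$.*

*(b) There is a Lipschitz map $\mathbf c:\mathbb T\to\mathbb R^{d+1}$, with $\mathbf c(t)\perp\tilde\gamma(t)$, that has the following property. Let*
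$$
F(w)=F^1(w)-\sum_{z\in Z(w)}\operatorname{sgn}(P_w'(z))\,w\cdot B(z), \tag{2.2}
$$
*where $F^1$ is Lipschitz and positively homogeneous of degree one, and $B$ is bounded. Then there is a function $G$ with $\operatorname{Lip}G\lesssim\operatorname{Lip}F^1+\int|\Pi_zB(z)|\,dz$ such that, for all bounded $\zeta$,*
$$
\mathbb E\Big[F(w)\sum_{t\in Z(w)}|P_w'(t)|\zeta(t)\Big]=\int\zeta\,(G-\mathbf c\cdot B).
$$

*Proof.* Write $w=v/\|v\|_1$, where $v$ has a Lipschitz density that depends only on $\|v\|_1$ and is supported in $\{1\le\|v\|_1\le2\}$. By homogeneity we may work with $v$.

Parametrize a polynomial with a marked zero $t$ by $P_v=P_u(\cdot-t)$, where $P_u(0)=0$. Parametrize a polynomial with two marked zeros $z<t<z+2\pi$ by
$$
P_v=E_{z,t}Q,\qquad E_{z,t}(s)=\sin\tfrac{s-z}2\,\sin\tfrac{t-s}2, \tag{2.3}
$$
where $Q$ is a trigonometric polynomial of degree at most $q-1$. Both maps are smooth, and $u$ and $Q$ stay bounded on the support of $v$. By the area formula, expected sums over marked zeros are integrals over the parameters against bounded Lipschitz weights. The condition $|P_u'(0)|\le2\theta$ defines a slab of width $O(\theta)$. This proves (a).

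In (b), the one-zero formula shows that $F^1$ contributes a Lipschitz density. It also shows that the terms $z=t$ contribute $-\mathbf c\cdot B$, where $\mathbf c(t)$ is a weighted integral of the vectors $P_v'(t)v\perp\tilde\gamma(t)$.

By (2.3), the terms $z\ne t$ contribute $\int\kappa(t,z)\cdot B(z)\,dz$, with $\kappa(t,z)\perp\tilde\gamma(z)$. Here $\operatorname{sgn}P_v'(z)=\operatorname{sgn}Q(z)$ does not depend on $t$. The factor $|P_v'(t)|=\frac12\sin\frac{t-z}2\,|Q(t)|$ is Lipschitz and vanishes at both ends of $[z,z+2\pi]$. Hence $\kappa(\cdot,z)$ is Lipschitz on $\mathbb T$, uniformly in $z$. ∎

The following properties hold with high probability, and we assume them from now on.

- **(P1)** Every gap has length $\lesssim L/n$. Every arc of length $\ell\ge n^{-2/3}$ meets $\lesssim n\ell$ gaps.
- **(P2)** Every cluster has at most $J$ nodes, and $|\mathcal C|\le n/m$.
- **(P3)** At least $m/2$ features are good. Each gap $I$ contains zeros of $\lesssim m|I|+L$ features. Each long gap contains zeros of $\lesssim L$ bad features.

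Indeed, (P2) follows from Markov's inequality, since $n^{J+1}\rho^J\to0$ and $\mathbb E|\mathcal C|\lesssim n^2\rho^2=o(n/m)$. The other two follow from binomial tail bounds and Lemma 2.2(a). For the last claim in (P3), the mean is $\lesssim m|I||\mathcal C|\lesssim L$.

The next lemma describes functions that the good features can represent.

**Lemma 2.3.** *Let $W\in H^1(\mathbb T;\mathbb R^{d+1})$ satisfy $W'\cdot\tilde\gamma=0$, and suppose $W'=0$ on $\mathcal C$. Then $W\cdot\tilde\gamma=\int_{\rm good}a(w)\varphi(\cdot;w)\,d\pi_0$ for some $a$ with $\|a\|_g\lesssim\|W\|_{H^1}$.*

*Proof.* A *bump* is a function $P_w1_{(u,v)}$, where $(u,v)$ is the positively oriented arc, $P_w(u)=P_w(v)=0$, and $\operatorname{dist}(u,v)\ge\frac12$. Choose three independent anchors, uniformly in the arcs of length $\frac12$ centred at $0,\frac{2\pi}3,\frac{4\pi}3$, with $\mathcal C$ removed.

Each $u$ is at distance at least $\frac12$ from two anchors $v_1(u),v_2(u)$. The polynomial $P_{W'(u)}$ vanishes at $u$. By Lagrange interpolation at these three points, we can write $W'(u)=\omega_1(u)+\omega_2(u)$, where $P_{\omega_k(u)}$ vanishes at $u$ and $v_k(u)$, and $|\omega_k(u)|\lesssim|W'(u)|$. Set
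$$
\widetilde W(t)=\sum_{k=1}^2\int \omega_k(u)1_{(u,v_k(u))}(t)\,du .
$$
Then $\widetilde W\cdot\tilde\gamma$ is an integral of bumps, and $\widetilde W'=W'$ away from the anchors.

It follows that $(W-\widetilde W)\cdot\tilde\gamma$ is continuous and equals a polynomial of norm $\lesssim\|W\|_{H^1}$ on each arc between anchors. Subtract its degree-one interpolant at the anchors. The remainder is a sum of three bumps, and each Lagrange basis polynomial is a sum of two bumps. Averaging over the anchors gives
$$
W\cdot\tilde\gamma=\iint E_{u,v}Q_{u,v}1_{(u,v)}\,du\,dv,\qquad |Q_{u,v}|\lesssim|W'(u)|+\|W\|_{H^1},
$$
where the integral is over $u,v\notin\mathcal C$ with $\operatorname{dist}(u,v)\ge\frac12$.

Let $\mathcal Q$ be a small closed ball of positive polynomials of degree at most $q-1$ around the constant $1$. Put $\Gamma=\int_{\mathcal Q}QQ^TdQ$. Then $Q_{u,v}=\int_{\mathcal Q}\langle\Gamma^{-1}Q_{u,v},Q\rangle Q\,dQ$. For $Q\in\mathcal Q$, the function $E_{u,v}Q1_{(u,v)}=\max(0,E_{u,v}Q)$ is a positive multiple of a good feature.

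The map $(u,v,Q)\mapsto E_{u,v}Q$ is injective here. Its inverse is smooth because the two zeros are simple, so its Jacobian is bounded below by compactness. Changing variables and integrating out the radial coordinate gives $a$. ∎

By duality we obtain a local description of $F_\alpha$.

**Lemma 2.4.** *Every $F_\alpha$ has the form (2.2), with $\operatorname{Lip}F^1\lesssim\|F_\alpha\|_g$. The function $B$ has a constant value $B_I$ on each gap $I$, and its jump at $t_i$ is parallel to $\tilde\gamma(t_i)$. Moreover,*
$$
\sum_{I\ \rm long}|I|\,b_I^2\lesssim\|F_\alpha\|_g^2,\qquad\text{where } b_I=\max_{t\in\bar I}|\Pi_tB_I|. \tag{2.4}
$$

*Proof.* For $W$ as in Lemma 2.3,
$$
\Big|\sum_i\alpha_iW(t_i)\cdot\tilde\gamma(t_i)\Big|\lesssim\|W\|_{H^1}\|F_\alpha\|_g. \tag{2.5}
$$
Constant $W$ gives $|\sum\alpha_i\tilde\gamma(t_i)|\lesssim\|F_\alpha\|_g$. We can therefore write $\alpha=\alpha^0+\alpha^1$, where $\alpha^1$ is supported on $d+1$ nearly equispaced nodes, $|\alpha^1|\lesssim\|F_\alpha\|_g$, and $\sum\alpha_i^0\tilde\gamma(t_i)=0$.

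Take $F^1=F_{\alpha^1}$, and let $B$ be a periodic step function with jumps $\alpha_i^0\tilde\gamma(t_i)$. Summing these jumps over the arcs where $P_w>0$ gives (2.2).

Let $\mathcal V$ be the space of $L^2$ vector fields that vanish on $\mathcal C$ and are orthogonal to $\tilde\gamma$. Apply (2.5) to $\alpha^0$ and integrate by parts. This gives $|\int V\cdot B|\lesssim\|V\|_2\|F_\alpha\|_g$ for all $V\in\mathcal V$ with mean zero. The orthogonal complement of these fields in $\mathcal V$ consists of the fields $1_{\mathbb T\setminus\mathcal C}\Pi_t\xi$ with $\xi$ constant. Hence, after adding a constant to $B$,
$$
\int_{\mathbb T\setminus\mathcal C}|\Pi_tB(t)|^2dt\lesssim\|F_\alpha\|_g^2 .
$$
On a gap, the integrand is a nonnegative trigonometric polynomial of degree at most $d$. Its maximum there is at most a constant times its mean, by the half-angle substitution and equivalence of norms on polynomials. ∎

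**Proof of Theorem 2.1.** Suppose $\|F_\alpha\|_g=0$. Then $\alpha^1=0$, and $B=0$ on the long gaps. So $\sum\alpha_i\tilde\gamma(t_i)$ vanishes over each cluster and at each isolated node. Any $d+1$ of these vectors are independent, so (P2) gives $\alpha=0$.

Thus the matrix $K_g$ of the form $\|F_\alpha\|_g^2$ is invertible. Put $u(w)=K_g^{-1/2}(\varphi(t_i;w))_i$. Since $w\perp\tilde\gamma(z)$ for $z\in Z(w)$, Lemma 2.4 gives, for good $w$,
$$
|u(w)|^2=\sup_\alpha\frac{F_\alpha(w)^2}{\|F_\alpha\|_g^2}\lesssim1+\sum_{z\in Z(w)}\frac1{|I(z)|}\lesssim\frac1\rho, \tag{2.6}
$$
where $I(z)$ is the gap containing $z$.

We conclude by the usual leverage argument [9, 15]. Given $\mathcal G$, apply Theorem 1.1(a) to the whitened good features, with $\tau\lesssim1/(m\rho)=n^{-\varepsilon}$. The bad features add the same positive semidefinite matrix to $K^m$ and to $\bar K$. ∎

**Remark 2.4.** The space $\mathcal H_k$ consists of the functions $\int a\varphi\,d\pi_0$, with norm $\inf\|a\|_{L^2(\pi_0)}$ [15]. For such a function $f$, Lemma 2.2(a) gives $|\int\zeta f''|\lesssim\|a\|_2\|\zeta\|_2$, so $f\in H^2$. Conversely, for $f\in H^2$, apply Lemma 2.3 with $\mathcal C=\emptyset$ and $P_{W(t)}=f(t)+f'(t)\sin(\cdot-t)$. Hence $\mathcal H_k=H^2(\mathbb T)$, with equivalent norms.

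## 3 The norm of the solution

**Theorem 3.1.** *If $\beta>\frac{d+2}{d+1}$, then $M\prec n^{\mu(\beta)}\|f^*\|_{\mathcal H_k}$ for every $f^*\in\mathcal H_k$. If moreover $\beta$ is not critical and $f^*=f^\circ$, then $M\succ n^{\mu(\beta)}$. If $1<\beta<\frac{d+2}{d+1}$ and $f^*=f^\circ$, then (1.1) is infeasible with high probability.*

For a cluster $c$, let $s_c$ be its first node, and let $U_c$ be the algebraic polynomial of least degree that interpolates $f^*$ at its nodes. Let $\mathcal C_k$ be the set of clusters with more than $k$ nodes. For $c\in\mathcal C_k$, let $\delta_{c,k}$ be the distance from $s_c$ to the first node of the nearest other cluster in $\mathcal C_k$, capped at $1$.

The following lemma reduces the upper bound to a sum over clusters.

**Lemma 3.2.** *With high probability,*
$$
M^2\lesssim\Theta^2:=\|f^*\|_{H^2}^2+\sum_{k=2}^{J-1}\sum_{c\in\mathcal C_k}\frac{U_c^{(k)}(s_c)^2}{\delta_{c,k}} .
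$$

*Proof.* Write $f=f^*$, $p_0=f$ and $p_1=f'$. For $2\le k\le d$, let $p_k$ be the sum over $c\in\mathcal C_k$ of hat functions with centre $s_c$, half-width $\delta_{c,k}/2$ and height $U_c^{(k)}(s_c)$. Define $W$ by
$$
W(t)\cdot\tilde\gamma^{(k)}(t)=p_k(t),\qquad0\le k\le d .
$$
Then $\|W\|_{H^1}\lesssim\Theta$. Differentiating the equation for $k=0$ gives $W'\perp\tilde\gamma$.

Take a cluster $c$ with $l+1$ nodes, and put $\Delta_c=\int_c(|W'|+|f''|)+|c|\|W\|_\infty$. The function $H=U_c-P_{W(s_c)}$ vanishes at $s_c$, as do its derivatives of orders $2,\dots,l$. Comparing $U_c'(s_c)$ and $f'(s_c)$ with the first secant slope gives $|H'(s_c)|\lesssim\Delta_c$. Also $|H^{(l+1)}|\lesssim\|W\|_\infty$. So all divided differences of $H$ on the cluster are $O(\Delta_c)$.

By (H), there is a vector $w_c$ such that $P_{w_c}$ interpolates $f$ on $c$ and $|w_c-W(t)|\lesssim\Delta_c$ for $t\in c$. Since $|c|\lesssim\rho$, we have $\sum_c\Delta_c^2\lesssim\rho\,\Theta^2$.

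Put $W_i=w_c$ if $t_i\in c$, and $W_i=W(t_i)$ at isolated nodes. Then $W_i\cdot\tilde\gamma(t_i)=y_i$, and $\xi_i:=W_i-W(t_i)$ is orthogonal to $\tilde\gamma(t_i)$. Decompose $\hat\alpha=\alpha^0+\alpha^1$ as in Lemma 2.4. Summation by parts and (2.4) give
$$
|\alpha^0\cdot y|=\Big|\sum_{I_i\ \rm long}B_{I_i}\cdot(W_{i+1}-W_i)\Big|
\le\sum_{I_i\ \rm long}b_{I_i}\Big(\int_{I_i}|W'|+|\xi_i|+|\xi_{i+1}|\Big)\lesssim\Theta\|F_{\hat\alpha}\|_g .
$$
The same bound holds for $|\alpha^1\cdot y|$. By (2.1) and Theorem 2.1, $M^2\lesssim\Theta M$. ∎

**Lemma 3.3.** $\Theta^2\prec n^{2\mu(\beta)+C\varepsilon}\|f^*\|_{H^2}^2$, *where $C$ depends only on $d$.*

*Proof.* We may assume $J\ge3$ and $\|f^*\|_{H^2}=1$. An *$l$-chain* is a tuple $(s_0,\dots,s_l)$ of sample points with successive steps in $(0,\rho)$. The expected number of $l$-chains is of order $N_l=n^{l+1}\rho^l$, which is at least $1$ for $l\le J-1$.

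By Newton's interpolation formula, it suffices to bound
$$
S_{k,l}=\sum_{l\text{-chains}}\frac{\rho^{2(l-k)}f^*[s_0,\dots,s_l]^2}{\delta},\qquad2\le k\le l\le J-1 .
$$
Here $\delta$ is the distance, capped at $1$, from $s_0$ to the start of the nearest $k$-chain formed by the other sample points. Given the $l$-chain, $\mathbb P(\delta\le x)\lesssim N_kx$. Thus $\mathbb E\delta^{-\tau}\lesssim N_k^\tau$ for $0<\tau<1$.

Let $\rho u_1\le\dots\le\rho u_l$ be the steps of the chain in increasing order. Any $i$ consecutive steps have total length at least $\rho u_i$. The recursion for divided differences therefore gives
$$
|f^*[s_0,\dots,s_l]|\lesssim\frac{\rho^{2-l}\max_i\mathcal M(s_i)}{u_3\cdots u_l},
$$
where $\mathcal M$ is the Hardy–Littlewood maximal function of $(f^*)''$. We have $\|\mathcal M\|_2\lesssim1$, and each $s_i$ is uniform given the steps. Successive integration shows that $(u_3\cdots u_l)^{-2\tau}$ is integrable over $0<u_1<\dots<u_l<1$ when $2\tau(l-2)<l$.

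For every such $\tau<1$, subadditivity of $x\mapsto x^\tau$ yields $\mathbb ES_{k,l}^\tau\lesssim N_l(\rho^{4-2k}N_k)^\tau$. By Markov's inequality,
$$
S_{k,l}\prec\rho^{4-2k}N_k\,N_l^{\max(1,\,2-4/l)} .
$$
The right side increases with $k$. At $k=l$ it equals
$$
\max\big\{n^{2l+2}\rho^4,\ N_l\,n^{(l+1)(2-4/l)}\big\}.
$$
This increases with $l$, because $n\rho\ge n^{-1/2}$. Taking $l=J-1$ proves the lemma. ∎

For the lower bound, fix $j\ge3$. An *$r$-block* is a tuple $s=(s_1,\dots,s_j)$ of points of $\mathbb T$ with successive steps in $[r,2r]$. The next lemma shows that the divided differences of $f^\circ$ oscillate at every scale.

**Lemma 3.4.** *Let $r$ be small, $v\in\mathbb R$, and $A(r)=c\,r^{3-j}/\ln(1/r)$. Among the $r$-blocks starting in any arc of length at least $Cr$, those with $|f^\circ[s]-v|\ge A(r)$ make up at least a fixed fraction of the Lebesgue measure.*

*Proof.* Take the largest $k$ for which $\omega=100^k$ satisfies $2jr\omega\le0.1$. In $H(t)=f^\circ(t)-f^\circ(t+\pi/\omega)$, all frequencies above $\omega$ cancel. Hence, for some phase $\phi$,
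$$
H^{(j-1)}(t)=k^{-1}\omega^{j-3}\big(2\cos(\omega t+\phi)+\vartheta(t)\big),\qquad|\vartheta|\le\pi\sum_{i\ge1}(i+1)100^{-i}<0.1 .
$$
If $|\cos(\omega s_1+\phi)|\ge\frac12$, the mean value theorem for divided differences gives $|H[s]|\ge2A(r)$. Then $s$ or its translate by $\pi/\omega$ has the required property. ∎

We also need a counting fact. Let $nr\le1$, and let $\mathcal S$ be a set of $r$-blocks. The number $Y$ of tuples from $\lfloor n/2\rfloor$ sample points that lie in $\mathcal S$ satisfies
$$
\mathbb EY\asymp n^j|\mathcal S|,\qquad\operatorname{Var}Y\lesssim\mathbb EY. \tag{3.1}
$$
Indeed, disjoint tuples are independent, and each new point in an overlapping tuple contributes a factor $O(nr)$.

**Proof of Theorem 3.1.** The upper bound follows from Lemmas 3.2 and 3.3, since $\varepsilon$ is arbitrary. For $\beta\ge3/2$, the lower bound follows from $M\ge\max|y_i|$.

Now let $\beta<3/2$ be noncritical, and take $j=J$. Put $r_0=1/(mL)$ and $\nu_0=n^Jr_0^{J-1}$, so that $n^c\le \nu_0\le n^{1/J}$. If $J\le5$, let $r_1=r_0$. Otherwise define $r_1$ by $n^Jr_1^{J-1}=L^2$. Set
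$$
\nu_1=n^Jr_1^{J-1},\qquad\ell=\frac{L}{\nu_0\nu_1},\qquad A=A(r_1).
$$
Substitution gives
$$
n^{-2/3}\le\ell\le n^{-c},\qquad \nu_0\ell\to0,\qquad A^2/\ell=n^{2\mu(\beta)+o(1)}. \tag{3.2}
$$

Split the sample into two independent halves. By (3.1), the first half contains $\asymp \nu_0$ blocks of scale $r_0$ with high probability. The expected number of pairs of distinct such blocks starting within $2\ell$ of each other is $O(\nu_0^2\ell+\nu_0nr_0)=o(\nu_0)$. So for $\gtrsim \nu_0$ of these blocks $s$, the arcs $[s_1,s_1+\ell]$ are disjoint.

Apply Lemma 3.4 in each arc, with $r=r_1$ and $v=f^\circ[s]$. Then apply (3.1) to the second half. The expected count is $\gtrsim \nu_0\ell \nu_1=L$. With high probability we obtain two blocks $s,s'$ of nodes, contained in an arc $\Lambda$ of length $2\ell$, such that
$$
|f^\circ[s]-f^\circ[s']|\ge A .
$$
Choose them as a function of the nodes alone. With probability $1-O(mr_0)\to1$, no feature has a zero in the span of either block.

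Write $\hat f=\widehat W\cdot\tilde\gamma$, where $\widehat W(t)=\frac1m\sum_j\hat a_jw_j1\{P_{w_j}(t)>0\}$. We have $|\widehat W|\le M$, and $\widehat W$ is constant on the span of each block. Hence $f^\circ[s]=\widehat W(z)\cdot\tilde\gamma^{(J-1)}(z)/(J-1)!$ for some $z$ in the span of $s$, and likewise for $s'$. Subtracting gives
$$
A\lesssim\frac1m\sum_{j:\,Z(w_j)\cap\Lambda\ne\emptyset}|\hat a_j|+\ell M. \tag{3.3}
$$
With high probability the sum has $O(m\ell)$ terms. Cauchy–Schwarz gives $A\lesssim\sqrt\ell\,M$, and (3.2) gives $M\succ n^\mu$.

Finally, let $\beta<\frac{d+2}{d+1}$ and take $j=d+2$. By Lemma 3.4 and (3.1), with high probability there is an $r_0$-block $s$ of nodes with $|f^\circ[s]|\gtrsim r_0^{1-d}/L$. As before, its span contains no zero of any feature. An interpolant would equal some $P_w$ there. By (H) at the first $d+1$ points, where the interpolating polynomial is unique,
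$$
|f^\circ[s]|\lesssim|w|\lesssim\sum_k100^{-2k}\min(100^k,1/r_0)^d\lesssim r_0^{2-d}.
$$
This is a contradiction. ∎

## 4 The generalization error

**Theorem 4.1.** *Let $\beta>\frac{d+2}{d+1}$. Then $R\prec n^{\chi(\beta)}\|f^*\|_{\mathcal H_k}^2$ for every $f^*\in\mathcal H_k$. If $\beta$ is not critical and $f^*=f^\circ$, then $\ln R/\ln n\to\chi(\beta)$ in probability.*

Put $f_\alpha=\frac1m\sum_jF_\alpha(w_j)\varphi(\cdot;w_j)$. Its second derivative is a measure, almost surely without atoms at the nodes. Call a family $(\zeta_i)_{i\le n}$ that depends only on the nodes *admissible* if each $\zeta_i$ satisfies three conditions:

- $|\zeta_i|\lesssim1$;
- $\zeta_i$ vanishes outside $(I_{i-1}\cup I_i)\setminus\mathcal C$;
- $\zeta_i$ is orthogonal to every continuous function that is linear on each gap.

The main step shows that $f_\alpha$ behaves like a cubic spline, up to a sampling fluctuation.

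**Lemma 4.2.** *Let $\mathcal E$ be the event that (P1)–(P3) and the conclusion of Theorem 2.1 hold. For every admissible family,*
$$
\mathbb E\Big[1_{\mathcal E}\sup_{\|F_\alpha\|_m\le1}\sum_i\Big(\int\zeta_if_\alpha''\Big)^2\Big]\lesssim L^C(m^{-1}+n^{-3}).
$$

*Proof.* Let $\|F_\alpha\|_m\le1$. Define $W_\alpha$ in the same way as $\widehat W$, and put $\psi_i(w)=\sum_{z\in Z(w)}|P_w'(z)|\zeta_i(z)$. The vector $\psi(w)$ has at most $2d$ nonzero entries, each $O(1)$. We have
$$
\int\zeta_if_\alpha''=\frac1m\sum_jF_\alpha(w_j)\psi_i(w_j)+\int\zeta_i\,W_\alpha\cdot\tilde\gamma''. \tag{4.1}
$$

*The last term.* Let $V_I=\frac1m\sum_{j:\,Z(w_j)\cap I\ne\emptyset}|F_\alpha(w_j)|$. Each feature has zeros in at most $d$ gaps. By Cauchy–Schwarz and (P3),
$$
\sum_IV_I^2\lesssim L/n,\qquad\sum_{I\ \rm short}V_I^2\lesssim\rho. \tag{4.2}
$$
The oscillation of $W_\alpha\cdot\tilde\gamma''$ on $I$ is $O(V_I+|I|)$, and $\int\zeta_i=0$. Therefore
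$$
\sum_i\Big(\int\zeta_i\,W_\alpha\cdot\tilde\gamma''\Big)^2\lesssim L^Cn^{-3}. \tag{4.3}
$$

*The bad features.* By (P3), each coordinate involves $O(L)$ bad features. Their contribution to (4.1) thus has squared norm $O(L/m)$.

*The fluctuation of the good features.* For good $w$ we have $F_\alpha(w)=u(w)\cdot K_g^{1/2}\alpha$, and $|K_g^{1/2}\alpha|\lesssim1$. Given $\mathcal G$, apply Theorem 1.1(b) to $Y_j=\psi(w_j)u(w_j)^T/m$. By (2.6), $\|Y_j\|\lesssim m^{-1/2}$. Under the law of a good feature, $\|\mathbb E|\psi|^2uu^T\|\lesssim1$. Sparsity of $\psi$, (2.6) and Lemma 2.2(a) give
$$
\|\mathbb E|u|^2\psi\psi^T\|\lesssim\max_i\mathbb E|u|^2\psi_i^2\lesssim\max_I\Big(1+\sum_{I'}\frac{|I||I'|}{|I'|}\Big)\lesssim L .
$$
So the centred sum has expected squared operator norm $O(L^2/m)$.

*The mean of the good features.* Up to a bounded factor, this is $\int_{\rm good}F_\alpha\psi\,d\pi_0$. Take the representation (2.2) from Lemma 2.4, replace $B$ by $B1_{\mathbb T\setminus\mathcal C}$, and call the result $\widetilde F$. It agrees with $F_\alpha$ on good features. Lemma 2.2(a) and (2.4) give
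$$
\int_{\rm bad}\widetilde F^2d\pi_0\lesssim|\mathcal C|\le\frac nm,\qquad\Big\|\int\psi\psi^Td\pi_0\Big\|\lesssim\frac Ln .
$$
Hence $|\int_{\rm bad}\widetilde F\psi\,d\pi_0|^2\lesssim L/m$.

By Lemma 2.2(b), it remains to bound
$$
\int\widetilde F\psi_i\,d\pi_0=\int\zeta_i(G-\mathbf c\cdot B),\qquad\operatorname{Lip}G\lesssim1 .
$$
The term with $G$ is $O(L^2/n^2)$.

For the other term, note that $H(t)=\Pi_tB(t)$ is continuous, because the jumps of $B$ are parallel to $\tilde\gamma$. Let $\bar H$ be its piecewise linear interpolant at the nodes. The vectors $\tilde\gamma$ at the two ends of a gap $I$ form an angle $\asymp|I|$. So $|H''|\lesssim|B_I|\lesssim b_I/|I|$ on $I$. On a long gap $I$ adjacent to $t_i$, it follows that
$$
\mathbf c(t)\cdot B(t)=\mathbf c(t)\cdot H(t)=\mathbf c(t_i)\cdot\bar H(t)+O(|I|b_I).
$$
The function $\mathbf c(t_i)\cdot\bar H$ is orthogonal to $\zeta_i$. By (2.4), the remainders contribute $\lesssim\sum_{I\ \rm long}|I|^4b_I^2\lesssim L^3n^{-3}$ to the sum of squares. ∎

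We now derive the upper bound, using the diagonally dominant slope equations of cubic spline interpolation [16].

**Lemma 4.3.** $R\prec n^{-4}\|f^*\|_{H^2}^2+n^{-3}(\rho+n^{-3})M^2$.

*Proof.* Let $e=\hat f-f^*$, $\sigma_i=e'(t_i)$, and $\Xi=n^{-1}\|f^*\|_{H^2}^2+(\rho+n^{-3})M^2$. Lemma 4.2, (4.2) and Cauchy–Schwarz give, for any admissible family,
$$
\sum_i\Big(\int\zeta_ie''\Big)^2\prec\Xi,\qquad\sum_{I\ \rm short}\Big(\int_I|e''|\Big)^2\prec\Xi. \tag{4.4}
$$
Because Lemma 4.2 bounds an expectation, the first estimate also holds after averaging over families.

Since $e$ vanishes at the nodes, $|e'|\le\int_I|e''|$ on the closure of each gap $I$. This controls $e$ on short gaps, and it controls $\sigma_i$ when $t_i$ borders a short gap.

Suppose both gaps at $t_i$ are long, and put $\vartheta_i=h_{i-1}/(h_{i-1}+h_i)$. On $I_{i-1}$, let $\zeta_i$ run linearly from $-(1-\vartheta_i)$ to $2(1-\vartheta_i)$. On $I_i$, let it run linearly from $-2\vartheta_i$ to $\vartheta_i$. The integrals of these two pieces against a continuous piecewise linear function $g$ are $\frac12(1-\vartheta_i)h_{i-1}g(t_i)$ and $-\frac12\vartheta_ih_ig(t_i)$. They cancel, so the family is admissible. Integration by parts gives
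$$
\int\zeta_ie''=(1-\vartheta_i)\sigma_{i-1}+2\sigma_i+\vartheta_i\sigma_{i+1}.
$$
In both cases, $|\sigma_i|\le\frac12\max(|\sigma_{i-1}|,|\sigma_{i+1}|)+D_i$, where $\|D\|^2\prec\Xi$ by (4.4). Hence $\|\sigma\|\le2^{-1/2}\|\sigma\|+\|D\|$, and so $\|\sigma\|^2\prec\Xi$.

On a long gap, cubic Hermite interpolation gives, for $0<x<1$,
$$
e(t_i+xh_i)=h_i\Big(x(1-x)^2\sigma_i-x^2(1-x)\sigma_{i+1}+\int\zeta_i^xe''\Big).
$$
The remainder kernel $\zeta_i^x$ is bounded and supported on $I_i$. It is orthogonal to linear functions, because the remainder vanishes for cubics. So $(\zeta_i^x)$ is admissible for each $x$. Squaring, integrating and using (P1) yields $R\prec n^{-3}\Xi$. ∎

For the lower bound, put $\theta=n^{-\varepsilon/20}$ and call a gap *wide* if $h_i\ge\theta/n$. Wide gaps are long. Let $\zeta=\frac{d^2}{dx^2}[x^4(1-x)^4]$ on $[0,1]$, extended by zero. Set $\zeta_i(t)=\zeta((t-t_i)/h_i)$ if $I_i$ is wide, and $\zeta_i=0$ otherwise. This family is admissible, and two integrations by parts give
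$$
R\gtrsim(\theta/n)^3\sum_i\Big(\int\zeta_ie''\Big)^2. \tag{4.5}
$$
The next lemma shows that the fluctuation allowed by Lemma 4.2 actually occurs.

**Lemma 4.4.** *If $f^*=f^\circ$ and $\beta<3/2$ is not critical, then $\sum_i(\int\zeta_ie'')^2\succ\theta^9n^{2\mu}/m$.*

*Proof.* We use $\Lambda$, $\ell$ and $A$ from the proof of Theorem 3.1. By that theorem and (3.2), $M\prec A/\sqrt\ell$. All estimates below hold with high probability.

*Step 1: freezing the coefficients.* Let $\bar F=F_{\bar\alpha}$, where $\bar\alpha=\bar K^{-1}y$. This function is $\mathcal G$-measurable. Theorem 2.1 gives $\|F_{\hat\alpha}-\bar F\|_m\lesssim\eta M$ and $\|\bar F\|_g\lesssim M$. Apply Lemma 4.2 to $\hat\alpha-\bar\alpha$, and (4.3) to $\bar\alpha$. We obtain
$$
\sum_i\Big(\int\zeta_ie''-S_i\Big)^2\prec\frac{\eta^2M^2}m,\qquad S_i:=\frac1m\sum_j\bar F(w_j)\psi_i(w_j)-\int\zeta_i(f^\circ)''. \tag{4.6}
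$$

*Step 2: many gaps carry large coefficients.* Let $\mathcal I$ index the gaps that meet $\Lambda$. There are $O(n\ell)$ of them, with total length $O(\ell)$. Let $\Omega_i$ be the set of good $w$ that have exactly one zero $z$ in $I_i$, with $|P_w'(z)|\ge\theta$ and $|\zeta_i(z)|\ge\theta^2$. Then $|\psi_i|\ge\theta^3$ on $\Omega_i$. Put $\Omega=\bigcup_{i\in\mathcal I}\Omega_i$.

The features that have a zero in $\Lambda$ but lie outside $\Omega$ have measure $O(\theta\ell)$. This follows from Lemma 2.2(a) and the following observations about the gaps in $\mathcal I$.

- The gaps that are not wide have total length $O(\theta\ell)$.
- The zeros of $\zeta$ have multiplicity at most two. So $|\zeta_i|<\theta^2$ on a fraction $O(\theta)$ of each wide gap.
- A zero with $|P_w'|<\theta$ occurs with probability $O(\theta\ell)$.
- Two zeros in one gap occur with probability $O(\ell L/n)$.
- A zero in a wide gap together with a zero in $\mathcal C$ occurs with probability $O(\ell n/m)$.

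By Cauchy–Schwarz, these features contribute $O(M\sqrt{\theta\ell})=o(A)$ to (3.3). Also $\ell M=o(A)$. Replacing $F_{\hat\alpha}$ by $\bar F$ costs $O(\eta M\sqrt\ell)=o(A)$. Hence $\frac1m\sum_j|\bar F(w_j)|1_\Omega(w_j)\gtrsim A$.

Given $\mathcal G$, this average has standard deviation $O(\|\bar F\|_g/\sqrt m)\prec A/\sqrt{m\ell}$. Chebyshev's inequality therefore gives $\int_\Omega|\bar F|\,d\pi_0\gtrsim A$.

Since $\pi_0(\Omega)\lesssim\ell$, the set $\Omega^*=\{w\in\Omega:|\bar F(w)|\ge cA/\ell\}$ carries half of this integral when $c$ is small. By Cauchy–Schwarz, $\pi_0(\Omega^*)\gtrsim A^2/M^2\ge\theta\ell$. Each $\Omega_i$ has measure $O(L/n)$. Thus $\gtrsim\theta n\ell/L$ indices $i\in\mathcal I$ satisfy
$$
\pi_0(\Omega^*\cap\Omega_i)\ge c\,\theta/n. \tag{4.7}
$$
The set of these indices is $\mathcal G$-measurable.

*Step 3: anti-concentration.* Condition on $\mathcal G$, and fix $i$ satisfying (4.7). Then $S_i$ is a constant plus a sum of at least $m/2$ i.i.d. terms. Each term vanishes with probability at least $\frac12$. With probability $\gtrsim\theta/n$, it has modulus at least $\lambda=c\theta^3A/(\ell m)$.

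Apply Theorem 1.2 with $T=\lambda\theta\sqrt{m/n}\ge\lambda$. This gives $\mathbb P(|S_i|\le T\mid\mathcal G)\lesssim\sqrt\theta$. By Markov's inequality, at least half of the indices in (4.7) have $|S_i|>T$. Therefore
$$
\sum_iS_i^2\gtrsim\frac{\theta n\ell}L\,T^2\gtrsim\frac{\theta^9}L\cdot\frac{A^2}{\ell m}.
$$
The error in (4.6) is negligible in comparison, since $\eta^2=n^{-2\varepsilon/3}$ and $\theta^9=n^{-9\varepsilon/20}$. The lemma now follows from (3.2). ∎

**Proof of Theorem 4.1.** Since $\varepsilon$ is arbitrary, Theorem 3.1 and Lemma 4.3 give the upper bound. For noncritical $\beta\le7/5$, the lower bound follows from (4.5) and Lemma 4.4.

Let $\beta>7/5$. Then $2\mu-\beta<-1$, so Lemma 4.2 gives $\sum_i(\int\zeta_i\hat f'')^2\prec n^{-1-c}$ for some $c>0$. By (4.5), it is enough to prove
$$
Y:=\sum_i\Big(\int\zeta_i(f^\circ)''\Big)^2\succ\frac1n .
$$
Consider the gap following a given sample point. Given its length $h\ge\theta/n$, its position is uniform. The corresponding term of $Y$ has conditional mean
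$$
\frac{h^2}2\sum_kk^{-2}|\hat\zeta(100^kh)|^2\gtrsim\frac{h^2}{L^2}
$$
for small $h$, because the Fourier transform satisfies $|\hat\zeta(\xi)|\asymp\xi^2$ near zero. Hence $\mathbb EY\gtrsim1/(nL^2)$.

Each term is $O(h^2)$, since $\sum_k|\hat\zeta(100^kh)|\lesssim1$. Removing a node only merges its two gaps. The Efron–Stein inequality therefore gives $\operatorname{Var}Y\lesssim n\cdot n^{-4}$, and Chebyshev's inequality completes the proof. ∎

## 5 Concluding Remarks

In this example, fitting the data, generalizing, reaching the optimal rate and controlling the norm require four different widths. The divergence below $n^{5/4}$ involves no label noise or misspecification, and it occurs with probability tending to one. It comes from $o(n)$ nodes that no feature separates. A Gaussian surrogate with the same kernel does not detect them.

Our estimates leave factors $n^{o(1)}$ undetermined, and at the critical exponents we prove only the upper bounds. The lower bounds use a target with little more than $H^2$ regularity, and Lemma 2.3 uses the factorization of trigonometric polynomials. We have not determined the learning curve for smoother targets or for other input curves.
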